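# A Sharp $\varepsilon^{1/3}$ Error Bound for Hamilton-Jacobi Reachability Analysis of Two-Timescale Systems with Incrementally Stable Fast Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability (HJR) gives safety guarantees for uncertain nonlinear systems, but it is practical only in low dimension, so one would like to eliminate fast states. Hirsch and Herbert showed that, for a structured class of systems affine in the fast state, the sublevel sets at levels $\pm\eta$ of a reduced value function bracket the backward reachable set once the timescale ratio $\varepsilon$ is small enough. We determine how the margin $\eta$ depends on $\varepsilon$. We consider nonlinear Lipschitz systems with bounded slow velocity whose fast state stays in a compact set and forgets its initial value at a uniform exponential rate. For these systems a margin of order $\varepsilon^{1/3}$ suffices, without any structural or Isaacs condition, for reachable sets, tubes and reach-avoid sets. With two or more slow states, this order cannot be improved. For the class of Hirsch and Herbert, and a nonlinear extension of it, the optimal order on compact sets is $\varepsilon$.

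## I. INTRODUCTION

Hamilton-Jacobi reachability (HJR) treats a safety specification as a differential game between a controller and a disturbance [2], [3]. Its basic output is the backward reachable set (BRS), the set of states from which the controller wins. The cost of computing this set on a grid is exponential in the number of states.

When some states evolve much faster than others, singular perturbation methods can remove them from the model [4]. A set computed from the smaller model certifies the singularly perturbed (SP) system only after it has been shrunk by a margin that covers the reduction error. This paper finds the worst-case size of that margin.

### A. Background and prior work

The simplest reduction places the fast state at its equilibrium. This can give the wrong limit even with one player, because rapidly varying inputs may outperform steady ones [5], [6]. For zero-sum games, Gaitsgory [7] obtained the correct limit from the long-run value of a game played on the fast dynamics. Alvarez and Bardi [8] developed a general convergence theory of this kind.

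Hirsch and Herbert [1] brought these ideas to HJR. They identified a class of systems, given in (3) below, whose reduced model is explicit. Under stability and Isaacs conditions, their Theorem 1 states that for each $\eta>0$ the reduced sublevel sets at $\pm\eta$ bracket the BRS on compact sets for all sufficiently small $\varepsilon$. It gives no relation between $\eta$ and $\varepsilon$, and the resulting bounds on tubes are one-sided.

Rates are known in neighboring settings. Grammel [9] proved an $O(\varepsilon^{1/3})$ averaging estimate for differential inclusions, which involve a single player. Cannarsa and Mendico [10] obtain order $\varepsilon$ for SP Hamilton-Jacobi equations under smoothness and strict convexity hypotheses on the Hamiltonian, which the games studied here do not satisfy.

The closest quantitative results concern periodic homogenization, where Capuzzo-Dolcetta and Ishii [11] proved the rate $\varepsilon^{1/3}$ without convexity. Liu, Wang and Zhang [12, Section 1] describe recent work on its optimality (their reference [21], which we know only through that account). That work gives the sharp rate $\varepsilon^{1/2}$ in dimension one and lower bounds of order $\varepsilon^{1/3}$ in higher dimensions, with a logarithmic loss in dimension two. Our exponents are the same. Those results, however, concern coercive Hamiltonians with fast variable $z/\varepsilon$ on a torus, and they do not apply to stable fast dynamics.

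### B. Contributions

We strengthen Theorem 1 of [1] in three ways.

1. For nonlinear systems with bounded Lipschitz data and incrementally exponentially stable fast dynamics, we prove two-sided bounds with $\eta=O(\varepsilon^{1/3})$, or $O(\varepsilon^{1/2})$ if there is one slow state. They hold for every Lipschitz payoff of the slow path (Theorem 1).
2. For the class of [1] and a nonlinear extension, we remove Isaacs' condition and obtain the optimal order $\eta=O(\varepsilon)$ on compact sets (Theorem 2).
3. We show that order $\varepsilon^{1/3}$ is attained with two or more slow states, by systems that leave the class of [1] only in that one coefficient depends on the disturbance (Theorem 3).

Several tools are borrowed. The fast game is Gaitsgory's [7]. The proof of Theorem 1 adapts the extremal aiming method of Krasovskii and Subbotin [13], and it balances errors as in [9], [11]. Formula (9) is a variant of a representation of Evans and Souganidis [14]. Theorem 2 rests on the classical decoupling variable $z-\varepsilon My$ [4].

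## II. SYSTEM DESCRIPTION

The control and disturbance take values in non-empty compact subsets $\mathcal U$ and $\mathcal D$ of Euclidean spaces. Signals $\mathbf u,\mathbf d$ are measurable, and signals equal a.e. are identified. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. All Lipschitz conditions in the states are uniform in the inputs.

### A. Singularly perturbed system

The slow state $z\in\mathbb R^{n_z}$ and the fast state $y\in\mathbb R^{n_y}$ obey

$$\dot z=f(z,y,u,d),\qquad \varepsilon\dot y=g(z,y,u,d),\tag{1}$$

where $f,g$ are continuous and locally Lipschitz in $(z,y)$. The fast state starts in a non-empty compact set $\mathcal Y$. On the fast timescale, its equation is

$$dy/d\tau=g(z,y,u,d).\tag{2}$$

When $z$ is held constant, we call (2) the boundary-layer model.

**Assumption 1 (Regularity).** The set $\mathcal Y$ is forward invariant for (2), for all signals and every continuous path $z=\mathbf z(\tau)$. There are $K,L>0$ such that on $\mathbb R^{n_z}\times\mathcal Y$ we have $|f|\le K$, and each of $f,g$ changes by at most $L(|z-z'|+|y-y'|)$ between $(z,y)$ and $(z',y')$.

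**Assumption 2 (Incremental stability).** There are $\alpha,\kappa>0$ such that any two solutions of the boundary-layer model that start in $\mathcal Y$, with the same $z,\mathbf u,\mathbf d$, satisfy
$$|\mathbf y_1(\tau)-\mathbf y_2(\tau)|\le\alpha e^{-\kappa\tau}|\mathbf y_1(0)-\mathbf y_2(0)|,\qquad\tau\ge0.$$

**Remark 1.** If the slow trajectories of interest remain in a closed convex set, it suffices to check these assumptions for $z$ in that set. One then replaces the argument $z$ of $f$ and $g$ by its projection onto the set.

The next assumption will be used as an alternative to the first two.

**Assumption 3 (Conservative coupling).** We have $f(z,y,u,d)=F(z,u,d)+M(z)g(z,y,u,d)$, where $F,M$ are continuous and locally Lipschitz in $z$, and $|F|\le K(1+|z|)$ for some $K$. For each $R>0$, some compact set $\mathcal Y_R\supseteq\mathcal Y$ is forward invariant for (2) as long as $|\mathbf z(\tau)|\le R$.

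The systems of [1] have the form

$$f=f_0(z,u,d)+M(z)A(z,u,d)y,\qquad g=g_0(z,u,d)+A(z,u,d)y.\tag{3}$$

There the coefficients are continuous and locally Lipschitz in $z$, the matrices $M,A$ are bounded, $f_0,g_0$ grow at most linearly, and $A^\top P+PA\prec0$ for a fixed $P\succ0$. Isaacs' condition is also imposed on $f_0-Mg_0$.

Even without Isaacs' condition, these systems satisfy Assumption 3 with $F=f_0-Mg_0$. Indeed, compactness gives $A^\top P+PA\preceq-\nu I$ for $|z|\le R$, with some $\nu>0$. The derivative of $y^\top Py$ along (2) is then at most $-\nu|y|^2+2|P||g_0||y|$. Any sufficiently large sublevel set of $y^\top Py$ therefore serves as $\mathcal Y_R$.

### B. Description of the differential game

**Definition 1.** A *strategy* on $[a,b)$ is a map $\gamma$ from control signals to disturbance signals that is non-anticipative: if $s\le b$ and $\mathbf u_1=\mathbf u_2$ a.e. on $[a,s)$, then $\gamma[\mathbf u_1]=\gamma[\mathbf u_2]$ a.e. on $[a,s)$.

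The game runs from a time $t<0$ to time $0$. The disturbance commits to a strategy $\gamma$, the controller answers with a signal $\mathbf u$, and the system is driven by $(\mathbf u,\gamma[\mathbf u])$.

We will often use that, for continuous $\psi:\mathcal U\times\mathcal D\to\mathbb R$,

$$\sup_\gamma\inf_{\mathbf u}\int_a^b\psi(\mathbf u,\gamma[\mathbf u])\,ds=(b-a)\min_u\max_d\psi(u,d).\tag{4}$$

A constant control gives "$\le$". For "$\ge$", uniform continuity provides a finite-valued Borel map $u\mapsto d$ that maximizes $\psi(u,\cdot)$ to any given accuracy, and the disturbance applies this map pointwise.

### C. Backward reachable sets, tubes and the value function

A *payoff* is a map $J:C([t,0];\mathbb R^{n_z})\to\mathbb R$ that is Lipschitz in the supremum norm. We denote its Lipschitz constant by $\Lambda$. Writing $\mathbf z$ for the slow trajectory of (1) started from $(z,y)$ at time $t$, we set

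$$V_\varepsilon(t,z,y)=\sup_\gamma\inf_{\mathbf u}J(\mathbf z),\qquad \mathcal R_\varepsilon(t)=\{(z,y)\in\mathbb R^{n_z}\times\mathcal Y\mid\forall\gamma\ \exists\mathbf u\ \ J(\mathbf z)<0\}.$$

These definitions give

$$\{V_\varepsilon(t,\cdot,\cdot)<0\}\subseteq\mathcal R_\varepsilon(t)\subseteq\{V_\varepsilon(t,\cdot,\cdot)\le0\}.\tag{5}$$

Let the target be $\{\ell<0\}$ and the safe region be $\{\ell_0<0\}$, where $\ell,\ell_0$ are $\Lambda$-Lipschitz. The following payoffs are then $\Lambda$-Lipschitz.

| $J(\mathbf z)$ | $\mathcal R_\varepsilon(t)$ |
|---|---|
| $\ell(\mathbf z(0))$ | backward reachable set $\mathrm{BRS}_\varepsilon(t)$ |
| $\min_s\ell(\mathbf z(s))$ | backward reachable tube |
| $\max_s\ell(\mathbf z(s))$ | backward stay tube |
| $\min_s\max\{\ell(\mathbf z(s)),\max_{r\le s}\ell_0(\mathbf z(r))\}$ | reach-avoid set |

### D. Reduced model

Suppose Assumptions 1 and 2 hold. For $z,\lambda\in\mathbb R^{n_z}$, let $\tilde{\mathbf y}$ solve the boundary-layer model from $y\in\mathcal Y$, and define

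$$W_{z,\lambda}(S,y)=\sup_\gamma\inf_{\mathbf u}\int_0^S\lambda^\top f(z,\tilde{\mathbf y},\mathbf u,\gamma[\mathbf u])\,d\tau,\tag{6}$$

$$H(z,\lambda)=\lim_{S\to\infty}W_{z,\lambda}(S,y)/S.\tag{7}$$

By Lemma 3 in the Appendix, the limit exists and is independent of $y$.

**Definition 2.** A *reduced model* is a system $\dot z=F(z,\bar u,\bar d)$ with compact input sets, where $F$ is continuous, bounded by some $\bar K$, Lipschitz in $z$ with some constant $\bar L$, and

$$\min_{\bar u}\max_{\bar d}\lambda^\top F(z,\bar u,\bar d)=H(z,\lambda)\quad\text{for all }z,\lambda.\tag{8}$$

Lemma 3 also shows that one always exists. With $\bar u$ in the unit sphere and $\bar d$ in the closed unit ball of $\mathbb R^{n_z}$, we may take

$$F(z,\bar u,\bar d)=H(z,\bar u)\,\bar u+2K\big(\bar d-\max\{\bar u^\top\bar d,0\}\,\bar u\big).\tag{9}$$

When working under Assumption 3, we instead take as reduced model $\dot z=F(z,u,d)$, with $F$ from that assumption and the original inputs. For (3), this is the model used in [1].

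In both cases, the reduced value function is $\bar V(t,z)=\sup_\gamma\inf_{\mathbf u}J(\bar{\mathbf z})$, where $\bar{\mathbf z}$ is the reduced trajectory started from $z$ at time $t$.

## III. RESULTS

Our main theorem brackets $\mathcal R_\varepsilon(t)$ between sublevel sets of $\bar V$, with a quantitative margin. It follows from an estimate on value functions, proved in the Appendix. Throughout, let

$$p=1/3\ \text{ if }n_z\ge2,\qquad p=1/2\ \text{ if }n_z=1.$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Fix a reduced model and $T>0$. There is a constant $C$, depending only on $T,K,L,\alpha,\kappa,\operatorname{diam}\mathcal Y,\bar K,\bar L$, such that*
$$|V_\varepsilon(t,z,y)-\bar V(t,z)|\le C\Lambda\varepsilon^p$$
*for all $\varepsilon\in(0,1]$, $t\in[-T,0)$, $(z,y)\in\mathbb R^{n_z}\times\mathcal Y$ and all $\Lambda$-Lipschitz payoffs.*

**Theorem 1.** *In the setting of Lemma 1, put $\eta=C\Lambda\varepsilon^p$. Then, for all $\varepsilon\in(0,1]$ and $t\in[-T,0)$,*

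$$\{z\mid\bar V(t,z)<-\eta\}\times\mathcal Y\ \subseteq\ \mathcal R_\varepsilon(t)\ \subseteq\ \{z\mid\bar V(t,z)\le\eta\}\times\mathcal Y.\tag{10}$$

*Proof.* By Lemma 1, $\bar V<-\eta$ implies $V_\varepsilon<0$, and $V_\varepsilon\le0$ implies $\bar V\le\eta$. Now apply (5). ∎

Conservative coupling allows a much smaller margin.

**Theorem 2.** *Suppose Assumption 3 holds. Let $T>0$ and let $\mathcal Z\subset\mathbb R^{n_z}$ be compact. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\in(0,\varepsilon_0)$, $t\in[-T,0)$ and $(z,y)\in\mathcal Z\times\mathcal Y$, the SP and reduced trajectories driven by the same signals exist on $[t,0]$ and satisfy*
$$\max_{s\in[t,0]}|\mathbf z(s)-\bar{\mathbf z}(s)|\le C\varepsilon.$$
*Consequently, within $\mathcal Z\times\mathcal Y$, we have $|V_\varepsilon-\bar V|\le C\Lambda\varepsilon$, and (10) holds with $\eta=C\Lambda\varepsilon$.*

*Proof.* By linear growth, there is an $R$ such that all reduced trajectories from $\mathcal Z$ satisfy $|\bar{\mathbf z}|\le R-1$ for $T$ units of time. On $\{|z|\le R\}\times\mathcal Y_R$, let $N$ bound $|y|$, $|f|$, $|M|$ and the Lipschitz constants of $F$ and $M$.

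Suppose $|\mathbf z|\le R$ on $[t,s]$. Then $M(\mathbf z(\cdot))$ is $N^2$-Lipschitz there. Since $\dot{\mathbf z}=F(\mathbf z,\mathbf u,\mathbf d)+\varepsilon M(\mathbf z)\dot{\mathbf y}$, integration by parts gives

$$\mathbf z(s)=z+\int_t^sF(\mathbf z,\mathbf u,\mathbf d)\,dr+\varepsilon\big[M(\mathbf z)\mathbf y\big]_t^s-\varepsilon\int_t^s\Big(\frac{d}{dr}M(\mathbf z)\Big)\mathbf y\,dr.$$

Gronwall's inequality yields $|\mathbf z(s)-\bar{\mathbf z}(s)|\le C\varepsilon$ with $C=(2N^2+N^3T)e^{NT}$. If $\varepsilon<\varepsilon_0:=1/C$, then $|\mathbf z|$ cannot reach $R$. The solution therefore exists, and obeys the estimate, on all of $[t,0]$.

The two games have the same signals and strategies, so their values differ by at most $C\Lambda\varepsilon$. The inclusions follow from (5). ∎

Theorem 1 of [1] follows, without Isaacs' condition, by taking $C\Lambda\varepsilon$ smaller than the prescribed $\eta$. The order $\varepsilon$ is optimal within (3). For $\dot z=y$, $\varepsilon\dot y=-y$, we have $F=0$, while $\mathbf z(0)=z+\varepsilon y(1-e^{t/\varepsilon})$.

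Applying both theorems to the payoffs of Section II-C gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 1 or of Theorem 2, the inner and outer bounds of that theorem hold for the BRS, the backward reachable tube, the backward stay tube and the reach-avoid set. In each case $\bar V$ is the reduced value for the corresponding payoff.*

Since $A$ is invertible in (3), the structural restriction there is that $M$ does not depend on the inputs. The next two results, proved in the Appendix, show what happens when it does. First, the equilibrium model $f_0-Mg_0$ can always be made to fail.

**Proposition 1.** *Let $A(u,d)$ and $M(u,d)$ be continuous, with $A^\top P+PA\prec0$ for a fixed $P\succ0$. If $M$ is not constant, there are continuous $f_0(u,d)$, $g_0(u,d)$ and a vector $\lambda$ such that the system $f=f_0+MAy$, $g=g_0+Ay$ satisfies Assumptions 1 and 2 for a suitable $\mathcal Y$, and*
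$$H(z,\lambda)\ne\min_u\max_d\lambda^\top(f_0-Mg_0).$$

By (4) and Lemma 1, the error of the equilibrium model for the payoff $\lambda^\top\mathbf z(0)$ then does not vanish as $\varepsilon\to0$. Second, even when the equilibrium model is the correct limit, it may need the full margin of Theorem 1.

**Theorem 3.** *For each $n_z\ge2$, there are a system satisfying Assumptions 1 and 2 with $\mathcal Y=[-1,1]$, a reduced model, and a Lipschitz terminal payoff $\ell$ with the following property. For every $\varepsilon\in(0,1/8]$ there is a $z$ with $|z|\le1$ such that*
$$\bar V(-1,z)=-\tfrac18\varepsilon^{1/3},\qquad (z,y)\notin\mathrm{BRS}_\varepsilon(-1)\ \text{ for all }y\in\mathcal Y.$$
*Thus (10) fails for every $\eta<\varepsilon^{1/3}/8$. The system has the form (3) and meets all the conditions listed there, except that $M$ depends on $d$. Its reduced model is $f_0-Mg_0$.*

## IV. EXAMPLES

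### A. Genetic circuit with nonlinear kinetics or fast degradation

We generalize the negative feedback circuit of [1] to

$$\dot z=d_1\varphi(y)-d_2z,\qquad\varepsilon\dot y=d_3\chi-d_1\varphi(y)-\mu y,\qquad\chi=\frac{u^2}{u^2+z^2},$$

with $\mathcal U=[0.1,1]$ and $\mathcal D=[0.5,2]^3$. Here $y$ and $z\ge0$ are the concentrations of the inactive and active forms of a transcription factor, $\varphi$ is the activation rate law, and $\mu\ge0$ is a degradation rate. The case computed in [1] is $\varphi(y)=y$, $\mu=0$.

First let $\mu=0$. Let $\varphi$ be locally Lipschitz, with $\varphi(0)=0$, $\varphi\ge0$ on $[0,Y]$ and $\varphi(Y)\ge4$. It need not be monotone. Then $\mathcal Y=[0,Y]$ is invariant, and Assumption 3 holds with $M=-1$ and $F=d_3\chi-d_2z$.

Both $\mathbf z$ and $\bar{\mathbf z}$ stay in $[0,\infty)$, where $F$ is non-increasing in $z$. Hence $\xi=\mathbf z-\bar{\mathbf z}+\varepsilon\mathbf y$ satisfies $\dot\xi=-a(s)(\xi-\varepsilon\mathbf y)$ with $a$ bounded and non-negative. It follows that $\xi$ stays in $[0,\varepsilon Y]$, so $|\mathbf z-\bar{\mathbf z}|\le\varepsilon Y$. For the case in [1] we have $Y=4$ and $\Lambda=10$. The margin $\eta=40\varepsilon$ is therefore valid for every $\varepsilon>0$ and every horizon.

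Now let $\varphi(y)=y$ and $\mu>0$. Writing the system as in (3) would require $M=-m(d_1)$, where $m(d_1)=d_1/(d_1+\mu)$, so [1] does not apply. The set $[0,16]\times[0,4]$ is invariant, and Assumptions 1 and 2 hold there in the sense of Remark 1.

Given $\lambda$, let $m^*$ be a value of $m(d_1)$ that maximizes $\lambda m(d_1)$. Since $y\ge0$, along the boundary-layer model we have

$$\lambda d_1y\le\lambda m^*(d_1+\mu)y=\lambda m^*(d_3\chi-dy/d\tau),$$

with equality if $d_1$ is held at the maximizer. The integral of $dy/d\tau$ is bounded, so (4) shows that $F=m(d_1)d_3\chi-d_2z$ satisfies (8). Theorem 1 certifies this model with a margin of order $\varepsilon^{1/2}$.

### B. Systems with the worst-case error

Let $\mathcal D=[-1,1]^3$, and let $\mathcal U$ consist of the $u\in[-1,1]^2\times\{-1,1\}$ such that, for every integer $k\ge1$,

$$2^{-k}<u_2<2^{1-k}\quad\Longrightarrow\quad u_3\sin(2^k\pi u_1)\ge0.\tag{11}$$

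The points violating (11) form an open set, so $\mathcal U$ is compact. The strips in (11) are disjoint, so every $(u_1,u_2)\in[-1,1]^2$ admits some $u_3$.

We use two systems, both with fast dynamics $\varepsilon\dot y=u_3-y$. The first is translation invariant and has a convex target:

$$\dot z_1=d_1,\quad\dot z_2=d_2,\quad\dot z_3=u_1d_1+u_2d_2+(u_3-y)d_3,\qquad\ell=z_3+|z_1|+|z_2|.\tag{12}$$

The second has only two slow states:

$$\dot z_1=d_1,\quad\dot z_2=u_1d_1+(u_2-\operatorname{sat}z_1)d_2+(u_3-y)d_3,\qquad\ell=z_2+\inf_{k\ge1}\big|z_1-\tfrac32 2^{-k}\big|,\tag{13}$$

where $\operatorname{sat}$ is the projection onto $[-1,1]$. Each has the property stated in Theorem 3. If a bounded $\ell$ is desired, as in [1], truncating $\ell$ to $[-1,1]$ does not affect that property.

The intuition is as follows. The controller neutralizes the disturbance by continually adjusting $u_1$. In the strip of width $\theta=2^{-k}$, each change of $u_1$ by $\theta$ forces $u_3$ to flip, which costs order $\varepsilon$ while $y$ catches up. The disturbance can demand such a change roughly every $\theta^2$ units of time, and ignoring the demand costs order $\theta$ per unit time. The two losses, $\varepsilon/\theta^2$ and $\theta$, balance at $\theta\approx\varepsilon^{1/3}$.

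## V. CONCLUSION

Under Assumptions 1 and 2, with at least two slow states, the worst-case margin needed to certify an SP system from its reduced model has order exactly $\varepsilon^{1/3}$. Under conservative coupling, which includes the class of [1], the order is $\varepsilon$ on compact sets. Outside that case, finding $H$ may still require solving the fast game (6).

We have not shown that the exponent $1/2$ is optimal for one slow state. Also, our worst-case systems use an irregular control set, and we verify Isaacs' condition only for their reduced models. It would be useful to know which regularity conditions on the inputs give a better exponent.

## APPENDIX

Assumptions 1 and 2 are in force in Parts A–C. We put

$$L_1=L(1+\alpha L/\kappa),\qquad\beta=\alpha L\operatorname{diam}(\mathcal Y)/\kappa.$$

### A. Boundary Layer Model

**Lemma 2.** *Let $\mathbf z$ be continuous, with $|\mathbf z-z|\le\rho$ on $[0,S]$. Let $\mathbf y$ solve (2) along $\mathbf z$, and let $\tilde{\mathbf y}$ solve (2) with $z$ fixed, with the same signals and the same initial state in $\mathcal Y$. Then, on $[0,S]$,*
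$$|f(\mathbf z,\mathbf y,\mathbf u,\mathbf d)-f(z,\tilde{\mathbf y},\mathbf u,\mathbf d)|\le L_1\rho.$$

*Proof.* Fix $\tau\le S$. For $r\in[0,\tau]$, let $\xi(r)$ be the value at time $\tau$ of the fixed-$z$ solution that starts from $\mathbf y(r)$ at time $r$. Thus $\xi(0)=\tilde{\mathbf y}(\tau)$ and $\xi(\tau)=\mathbf y(\tau)$.

By Gronwall's inequality, at time $r+\delta$ this solution is within $\rho(e^{L\delta}-1)$ of $\mathbf y(r+\delta)$. Assumption 2 then gives

$$|\xi(r+\delta)-\xi(r)|\le\alpha e^{-\kappa(\tau-r-\delta)}\rho(e^{L\delta}-1).$$

Summing over a uniform partition of $[0,\tau]$ and letting $\delta\to0$, we obtain $|\mathbf y(\tau)-\tilde{\mathbf y}(\tau)|\le\alpha L\rho/\kappa$. The Lipschitz bound on $f$ finishes the proof. ∎

### B. Intermediate Lemmas

**Lemma 3.** *The limit (7) exists, is independent of $y$, and satisfies*
$$|W_{z,\lambda}(S,y)-SH(z,\lambda)|\le\beta|\lambda|\quad\text{for all }S>0.\tag{14}$$
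*The function $H$ is positively homogeneous and $K$-Lipschitz in $\lambda$, and*
$$|H(z,\lambda)-H(z',\lambda)|\le L_1|\lambda||z-z'|.\tag{15}$$
*Moreover, (9) is a reduced model with $\bar K=3K$ and $\bar L=L_1$.*

*Proof.* Write $W=W_{z,\lambda}$. By Assumption 2, changing $y$ within $\mathcal Y$ changes the integral in (6), and hence $W$, by at most $\beta|\lambda|$.

The dynamic programming principle for games with bounded, uniformly continuous data that are Lipschitz in the state [14, Theorem 3.1] gives

$$W(S+S',y)=\sup_\gamma\inf_{\mathbf u}\Big\{\int_0^S\lambda^\top f\,d\tau+W(S',\tilde{\mathbf y}(S))\Big\}.$$

It applies here after the data are cut off outside a neighborhood of the invariant set $\mathcal Y$. Therefore

$$|W(S+S',y)-W(S,y)-W(S',y)|\le\beta|\lambda|.$$

If $nS\le S'<(n+1)S$, iteration gives $|W(S',y)-nW(S,y)|\le(n\beta+KS)|\lambda|$. Every limit point of $W(S',y)/S'$ as $S'\to\infty$ thus lies within $\beta|\lambda|/S$ of $W(S,y)/S$. Since $S$ is arbitrary, the limit exists and (14) holds. It is independent of $y$ by the first step.

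Homogeneity and the Lipschitz bound in $\lambda$ are inherited from (6). Lemma 2 with $\mathbf z\equiv z'$ gives (15). The values of $\bar K$ and $\bar L$ follow.

To check (8), fix a unit vector $\bar u$ and write $\lambda=a\bar u+q$ with $q\perp\bar u$. The vector multiplying $2K$ in (9) ranges over the half-ball $\{v:|v|\le1,\ \bar u^\top v\le0\}$. If $a\ge0$, then

$$\max_{\bar d}\lambda^\top F=H(z,a\bar u)+2K|q|\ge H(z,\lambda),$$

with equality when $q=0$. If $a<0$, then

$$\max_{\bar d}\lambda^\top F=aH(z,\bar u)+2K|\lambda|\ge K|\lambda|\ge H(z,\lambda).$$

Minimizing over $\bar u$ gives (8). ∎

**Lemma 4.** *Let $c_0=\max\{KL_1,\bar K\bar L\}$. Consider either the SP system or a reduced model on an interval $[s,s+h)$, with initial slow state $z$ and, for the SP system, any initial fast state in $\mathcal Y$. Then, for every $\lambda$,*
$$\Big|\sup_\gamma\inf_{\mathbf u}\lambda^\top(\mathbf z(s+h)-z)-hH(z,\lambda)\Big|\le(\beta\varepsilon+c_0h^2)|\lambda|.$$

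*Proof.* For the SP system, $|\mathbf z-z|\le Kh$ on the interval. Rescale time by $\varepsilon$ and apply Lemma 2. For all signals, $\lambda^\top(\mathbf z(s+h)-z)$ is within $KL_1h^2|\lambda|$ of $\varepsilon$ times the integral in (6) with $S=h/\varepsilon$. Rescaling is a bijection on signals and on strategies, so (14) gives the claim.

For the reduced model, freezing the state in $F$ causes an error of at most $\bar K\bar Lh^2|\lambda|$. By (4) and (8), the frozen game has value $hH(z,\lambda)$. ∎

### C. Proof of Lemma 1

Let $G$ and $G'$ be the SP game and the reduced game, in either order, with slow trajectories $\mathbf z$ and $\mathbf z'$ starting from $z$. We prove the following claim.

*For each strategy $\gamma$ in $G$ there is a strategy $\gamma'$ in $G'$ with this property: for every control $\mathbf u'$ in $G'$, there is a control $\mathbf u$ in $G$ such that the trajectories driven by $(\mathbf u,\gamma[\mathbf u])$ and $(\mathbf u',\gamma'[\mathbf u'])$ satisfy $|\mathbf z-\mathbf z'|\le C\varepsilon^p$ on $[t,0]$.*

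The claim gives $\inf_{\mathbf u}J(\mathbf z)\le\inf_{\mathbf u'}J(\mathbf z')+C\Lambda\varepsilon^p$. Hence the value of $G$ exceeds that of $G'$ by at most $C\Lambda\varepsilon^p$. Exchanging the games then proves the lemma.

*Step 1: the time grid.* Put $K_1=K+\bar K$ and $h_0=\varepsilon^{1-p}\le\varepsilon^p$. If $|t|\le h_0$, any two trajectories stay within $K_1\varepsilon^p$ of each other, and the claim holds. Otherwise, divide $[t,0)$ into intervals $I_k=[t_k,t_{k+1})$ of equal length $h\in[h_0/2,h_0]$. Set $\omega=\beta\varepsilon+(c_0+1)h^2$. Then

$$\omega/h\le c_1\varepsilon^p,\qquad c_1=2\beta+c_0+1.$$

*Step 2: the construction.* Suppose $\mathbf u$ and $\gamma'[\mathbf u']$ have been defined on $[t,t_k)$ and depend only on the restriction of $\mathbf u'$ to $[t,t_k)$. Since $\gamma$ is non-anticipative, this restriction determines the states of both systems at $t_k$. Let $\lambda_k=\mathbf z(t_k)-\mathbf z'(t_k)$.

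Given a control $\mathbf v$ on $I_k$, continue $\mathbf u$ by $\mathbf v$ and then arbitrarily, apply $\gamma$, and restrict the result to $I_k$. This defines a strategy on $I_k$. By Lemma 4 for $G$, some $\mathbf v$ achieves against it

$$\lambda_k^\top(\mathbf z(t_{k+1})-\mathbf z(t_k))\le hH(\mathbf z(t_k),\lambda_k)+\omega|\lambda_k|.$$

By Lemma 4 for $G'$, some strategy $\gamma_k'$ on $I_k$ achieves, against every control,

$$\lambda_k^\top(\mathbf z'(t_{k+1})-\mathbf z'(t_k))\ge hH(\mathbf z'(t_k),\lambda_k)-\omega|\lambda_k|.$$

The extra $h^2$ in $\omega$ allows for extrema that are not attained. If $\lambda_k=0$, any choices work.

Fix one such pair $(\mathbf v,\gamma_k')$ for each history $\mathbf u'|_{[t,t_k)}$. On $I_k$, set $\mathbf u=\mathbf v$ and $\gamma'[\mathbf u']=\gamma_k'[\mathbf u'|_{I_k}]$. This continues the induction, and the resulting map $\gamma'$ is non-anticipative.

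*Step 3: the estimate.* Subtracting the two inequalities and using (15), we obtain

$$\lambda_k^\top(\lambda_{k+1}-\lambda_k)\le L_1h|\lambda_k|^2+2\omega|\lambda_k|.\tag{16}$$

Also $\lambda_0=0$ and $|\lambda_{k+1}-\lambda_k|\le K_1h$. Since $4\omega|\lambda_k|\le h|\lambda_k|^2+4\omega^2/h$,

$$|\lambda_{k+1}|^2\le\big(1+(2L_1+1)h\big)|\lambda_k|^2+h\big(4\omega^2/h^2+K_1^2h\big).$$

For $p=1/3$ we have $h\le\varepsilon^{2/3}$, and iteration gives

$$|\lambda_k|^2\le Te^{(2L_1+1)T}(4c_1^2+K_1^2)\,\varepsilon^{2/3}.$$

Now let $n_z=1$ and $p=1/2$. If $|\lambda_k|\le K_1h$, then $|\lambda_{k+1}|\le2K_1h$. Otherwise $\lambda_{k+1}$ has the sign of $\lambda_k$, and (16) gives $|\lambda_{k+1}|\le(1+L_1h)|\lambda_k|+2\omega$. Iterating from the most recent index of the first kind yields

$$|\lambda_k|\le2e^{L_1T}(K_1+c_1T)\,\varepsilon^{1/2}.$$

In both cases, $|\mathbf z-\mathbf z'|\le|\lambda_k|+K_1\varepsilon^p$ on $[t_k,t_{k+1}]$. This proves the claim. ∎

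### D. Proof of Proposition 1

Choose a unit vector $\lambda$ such that $m=M^\top\lambda$ is not constant. Then $m$ is non-constant in one input for some fixed value of the other.

Suppose first that $m(u_0,d')\ne m(u_0,d'')$. Put $B=MA$, $y^*(d)=m(u_0,d)$ and

$$\pi(u)=\max_d\big(|A(u,d)-A(u_0,d)|+|B(u,d)-B(u_0,d)|\big).$$

For a constant $N>0$, take $g_0=-Ay^*$ and $f_0=-By^*+N\pi(u)\lambda$. Then $\lambda^\top(f_0-Mg_0)=N\pi(u)$, whose min-max value is $0$. The Lyapunov inequality gives Assumptions 1 and 2 on a large ellipsoid $\mathcal Y$ that does not depend on $N$.

Fix a signal $\mathbf d$. Let $\mathbf y$ and $\mathbf y_0$ solve (2) from the same point, under an arbitrary $\mathbf u$ and under the constant control $u_0$, respectively. Then

$$\frac{d}{d\tau}(\mathbf y-\mathbf y_0)=A(u_0,\mathbf d)(\mathbf y-\mathbf y_0)+\big(A(\mathbf u,\mathbf d)-A(u_0,\mathbf d)\big)(\mathbf y-y^*(\mathbf d)).$$

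Variation of constants and exponential stability give $\int_0^S|\mathbf y-\mathbf y_0|\,d\tau\le C'\int_0^S\pi(\mathbf u)\,d\tau$, with $C'$ independent of $S$, $N$ and the signals. Hence, for $N$ large enough,

$$\int_0^S\lambda^\top f\,d\tau\ge\int_0^S\lambda^\top B(u_0,\mathbf d)(\mathbf y_0-y^*(\mathbf d))\,d\tau=\int_0^Sy^*(\mathbf d)^\top\frac{d\mathbf y_0}{d\tau}\,d\tau.$$

Let $\mathbf d$ alternate between $d'$ and $d''$, holding each for a time $\sigma$. At the end of each holding interval, $\mathbf y_0$ is within $O(e^{-\kappa\sigma})$ of the corresponding equilibrium $y^*$. Each full period after the first therefore adds $|y^*(d')-y^*(d'')|^2+O(e^{-\kappa\sigma})$ to the last integral. For a large fixed $\sigma$, this shows $H(z,\lambda)>0$.

If instead $m(u',d_0)\ne m(u'',d_0)$, exchange the roles of $u$ and $d$, take $y^*(u)=-m(u,d_0)$, and replace $N\pi(u)$ by $-N\pi(d)$. The min-max value is again $0$. The same estimates show that a periodic control makes the integral decrease at a linear rate against every disturbance, so $H(z,\lambda)<0$. ∎

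### E. Proof of Theorem 3

We treat (12) and (13) together. Larger $n_z$ are obtained by appending constant states.

*Step 1: the reduced model.* Assumptions 1 and 2 hold with $\mathcal Y=[-1,1]$ and $\alpha=\kappa=1$. Both systems have the form (3) with $A=-1$, $g_0=u_3$, and $M$ equal to $d_3$ times the last coordinate vector. The field $F=f_0-Mg_0$ is obtained by deleting the term $(u_3-y)d_3$.

Under a constant control, the deleted term contributes at most $2|\lambda|$ to the integral in (6). The disturbance can also remove it by taking $d_3=0$. By (4), $F$ satisfies (8). Moreover, $\lambda^\top F$ is affine in each of $(u_1,u_2)$ and $(d_1,d_2)$, and both range over a square. Isaacs' condition for $F$ thus follows from the minimax theorem.

*Step 2: the initial state.* Choose $\theta=2^{-k}\in[\varepsilon^{1/3},2\varepsilon^{1/3})$. Since $\varepsilon\le1/8$, we have $k\ge1$. Put

$$c=\tfrac32\theta,\qquad r=\theta/4,\qquad\delta=\theta r,\qquad w_0=-\varepsilon^{1/3}/8,$$

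and note that $r\delta=\theta^3/16\le\varepsilon/2$. At time $-1$, start from $z=(0,0,w_0)$ in (12), or from $z=(c,w_0)$ in (13). In both cases $|z|\le1$.

We show that $\bar V(-1,z)=w_0$. The disturbance $d=0$ gives "$\ge$". For the converse, let $\phi(x)=\sqrt{x^2+\sigma^2}$, so that $|\phi'|\le1$ and $|\phi''|\le1/\sigma$. Every $h$ units of time, the controller samples the state and then holds

- $u_1=-\phi'(z_1)$ and $u_2=-\phi'(z_2)$ in (12),
- $u_1=-\phi'(z_1-c)$ and $u_2=\operatorname{sat}z_1$ in (13),

with any admissible $u_3$. Against any strategy, this defines a control signal interval by interval.

Consider the function $z_3+\phi(z_1)+\phi(z_2)$ in (12), or $z_2+\phi(z_1-c)$ in (13). It dominates $\ell$, starts at no more than $w_0+2\sigma$, and grows along the reduced model at rate at most $2h/\sigma+h$. Letting $h\to0$ and then $\sigma\to0$ gives $\bar V(-1,z)\le w_0$.

*Step 3: a disturbance strategy for the SP game.* In (12), put $x=z_1$, $w=z_3-cz_2$ and $b=c$. In (13), put $x=z_1-c$, $w=z_2$ and $b=c+x$. Initially $(x,w)=(0,w_0)$. As long as $|x|\le r$, both systems satisfy

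$$\dot x=d_1,\qquad\dot w=u_1d_1+(u_2-b)d_2+(u_3-y)d_3,\qquad|b-c|\le r,\qquad\ell\ge w+|x|.\tag{17}$$

For (12), the last inequality uses $c\le1$. For (13), the saturation is inactive, and $c$ is the nearest to $z_1$ of the points appearing in $\ell$.

The disturbance plays in phases. A phase of index $j\in\mathbb Z$ begins with $x=j\delta$ and ends when $\xi:=x-j\delta$ first reaches $\pm\delta$. A phase of index $j\pm1$ then begins. The first phase has index $0$. If $|x|$ reaches $r=2^k\delta$, the disturbance instead uses $d=0$ from then on, which freezes $z$. During a phase of index $j$, it sets $q=j\theta+(-1)^jry$ and plays

$$d_1=\operatorname{sgn}(u_1+q),\qquad d_2=\operatorname{sgn}(u_2-b),\qquad d_3=\operatorname{sgn}(u_3-y).$$

This definition is not circular. The control alone determines $y$. Within a phase, $u$ and $y$ determine $d_1$ and $d_3$, and $d_1$ determines $x$, $b$, $d_2$ and the end of the phase. Each of these dependencies is causal. Every completed phase lasts at least $\delta$, so there are finitely many phases. We have therefore defined a strategy.

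*Step 4: the gain within a phase.* By (17) and $r|\xi|\le r\delta\le\varepsilon/2$, almost everywhere in a phase

$$\begin{aligned}\frac{d}{ds}(w+q\xi)&=|u_1+q|+|u_2-b|+|u_3-y|+(-1)^j\frac{r\xi}{\varepsilon}(u_3-y)\\&\ge|u_1+q|+|u_2-b|+\tfrac12|u_3-y|.\end{aligned}\tag{18}$$

We claim that the last expression is at least $r$. Put $v=u_1+j\theta$. There are three cases.

- If $u_2\notin(\theta,2\theta)$, then $|u_2-b|\ge\theta/2-r=r$.
- If $|v|\ge\theta$, then $|u_1+q|\ge\theta-r\ge r$.
- Otherwise, (11) gives $(-1)^ju_3\sin(\pi v/\theta)\ge0$ with $|v|<\theta$, so $(-1)^ju_3v\ge0$. As $|u_3|=1$, we get $|v+(-1)^jru_3|\ge r$. Hence $|u_1+q|\ge r-r|u_3-y|$, and the claim follows because $r\le1/2$.

*Step 5: summing over phases.* Let $E=w+x^2/(2r)$. In a phase of index $j$,

$$E=(w+q\xi)+\frac{(j\delta)^2}{2r}-(-1)^jry\xi+\frac{\xi^2}{2r}.$$

Each phase starts with $\xi=0$. By Step 4, after a time $\Delta$ in the phase, $E$ has increased by at least

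$$r\Delta+\Big(\frac{\xi^2}{2r}-r|\xi|\Big).$$

The term in parentheses is always at least $-r^3/2$. At the end of a completed phase, $|\xi|=\delta=4r^2$ and the term is positive. Also, (17) and $|x|\le r$ give $\ell\ge E+|x|/2$.

If $|x|$ reaches $r$, then all phases were completed, so $E\ge w_0$ and $\ell(\mathbf z(0))\ge w_0+r/2$. Otherwise the phases fill $[-1,0]$, and only the last can be incomplete. In that case

$$\ell(\mathbf z(0))\ge w_0+r-r^3/2\ge w_0+r/2.$$

Since $r/2=\theta/8\ge\varepsilon^{1/3}/8=-w_0$, this strategy ensures $\ell(\mathbf z(0))\ge0$ against every control, from every initial $y\in[-1,1]$. Thus $(z,y)\notin\mathrm{BRS}_\varepsilon(-1)$. ∎

## REFERENCES

[1] D. Hirsch and S. Herbert, "Approximate Hamilton-Jacobi reachability analysis for a class of two-timescale systems, with application to biological models," arXiv:2503.11021, 2025.

[2] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Automat. Control*, vol. 50, 2005.

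[3] J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, "Reach-avoid problems with time-varying dynamics, targets and constraints," in *Proc. HSCC*, 2015.

[4] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[5] V. Gaitsgory, "Suboptimization of singularly perturbed control systems," *SIAM J. Control Optim.*, vol. 30, 1992.

[6] Z. Artstein and V. Gaitsgory, "The value function of singularly perturbed control systems," *Appl. Math. Optim.*, vol. 41, 2000.

[7] V. Gaitsgory, "Limit Hamilton-Jacobi-Isaacs equations for singularly perturbed zero-sum differential games," *J. Math. Anal. Appl.*, vol. 202, 1996.

[8] O. Alvarez and M. Bardi, "Ergodicity, stabilization, and singular perturbations for Bellman-Isaacs equations," *Mem. Amer. Math. Soc.*, vol. 204, 2010.

[9] G. Grammel, "Averaging of multivalued differential equations," *Int. J. Math. Math. Sci.*, no. 25, 2003.

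[10] P. Cannarsa and C. Mendico, "Rate of convergence for first-order singular perturbation problems: Hamilton-Jacobi-Isaacs equations and mean field games of acceleration," arXiv:2402.11521, 2024.

[11] I. Capuzzo-Dolcetta and H. Ishii, "On the rate of convergence in homogenization of Hamilton-Jacobi equations," *Indiana Univ. Math. J.*, vol. 50, 2001.

[12] G. Liu, Z. Wang, and J. Zhang, "Convergence rate of periodic homogenization for Hamilton-Jacobi equations with supercritical viscosity," arXiv:2611.20638, 2026.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] L. C. Evans and P. E. Souganidis, "Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations," *Indiana Univ. Math. J.*, vol. 33, 1984.
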